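\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\XOR}{\mathrm{XOR}}

\begin{document}
\title{Finite countermodels vs non-linear patterns: doubly exponential bounds for shallow equations and exclusive-or}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The finite countermodel method proves a term-rewriting system safe by finding a finite model of a first-order formula. Lisitsa compared it with tree automata completion for regular sets of initial and unsafe terms. We study how far the method reaches when these sets are given by patterns with repeated variables, and so need not be regular.

We prove that the method is complete for rewriting in both directions with a finite set of shallow equations. This remains true in the presence of an exclusive-or operator whose symbols do not occur in those equations. For a fixed signature, fixed equations and patterns of size $n$, a countermodel with $2^{2^{O(n)}}$ elements suffices, or $2^{2^{O(n^2\log n)}}$ with exclusive-or. The single rule $x+y\to y+x$ already forces $2^{2^{\Omega(n)}}$ elements, and as many states in a non-deterministic tree automaton for an inductive invariant. Completeness fails for associativity, and for a ground system whose rules are used in one direction only.
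\end{abstract}

\section{Introduction}

A safety property of a term-rewriting system (TRS) says that no initial term rewrites to an unsafe one. In the finite countermodel method (FCM) the rules become first-order axioms, and a violation of the property becomes a sentence. A model finder then looks for a finite structure that satisfies the axioms and falsifies the sentence. For which systems does such a structure exist whenever the property is true, and how large must it be?

Lisitsa \cite{Lis} approaches these questions by comparing FCM with tree automata completion, for regular sets of initial and unsafe terms. He also considers \emph{finitely based} sets, which consist of the ground instances of finitely many patterns, and states that they are regular. This is true for linear patterns, but false for a pattern such as $f(z,z)$. Repeated variables are needed to say that two keys coincide or that two computations give the same result, and the comparison with automata does not cover them. Even when there are no rewrite rules, the existence of a finite countermodel is a non-trivial theorem, due to Hobby \cite{Hob}; see also Bova and Mogavero \cite{BM}.

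A small example shows what one rule can do. Let the initial and the unsafe terms be the instances of
\[
f\bigl(x,\;(\cdots((x+y_1)+y_2)\cdots)+y_{2d}\bigr)\qquad\mbox{and}\qquad f(z,z),
\]
respectively. Without rules there is a countermodel with $2d+1$ elements. Now add the rule $x+y\to y+x$. The system is still safe, since the second argument of $f$ stays larger than the first. We show that finite countermodels still exist, and that each has more than $2^{2^d}$ elements. Twelve additions in the pattern thus require more than $2^{64}$ elements.

Our results are as follows. An equation is \emph{shallow} if its variables occur at depth at most one. The signature and the equations are fixed, and $n$ is the size of the patterns.
\begin{itemize}
\item FCM is complete for finitely based sets when the system consists of shallow equations used in both directions. One model with $2^{2^{O(n)}}$ elements proves all true properties of size at most $n$. Exclusive-or may be added on separate symbols, with the bound $2^{2^{O(n^2\log n)}}$ (Theorem~\ref{th:complete}).
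\item For commutativity and for exclusive-or, $2^{2^{\Omega(n)}}$ elements are necessary. Neither other axioms for the reachability predicate nor non-deterministic automata for inductive invariants avoid this (Theorems~\ref{th:occurs} and~\ref{th:tables}).
\item Completeness does not extend to all equations with variables at depth two, nor to all ground rules used in one direction (Theorems~\ref{th:assoc} and~\ref{th:ground}). Among the sixteen combinations of associativity, commutativity, idempotence and a unit, with free symbols allowed, FCM is complete for exactly the eight without associativity.
\end{itemize}

\section{Preliminaries}

\subsection{First-order logic and equations}

A signature ${\cal F}$ is a finite set of function symbols containing a constant, and ${\cal T}({\cal F})$ is its set of ground terms. Throughout, $r\ge2$ is an upper bound on the arities. An \emph{algebra} $A$ is a non-empty set with an operation $f^A$ for each $f\in{\cal F}$. The value of a term $t$ under an assignment $\nu$ is written $[t]_\nu$.

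All sets $E$ of equations are finite, and we identify $s=t$ with $t=s$. We write $s=_Et$ if $s=t$ holds in every model of $E$. We call $E$ \emph{shallow} if each side of each equation is a variable or has the form $f(u_1,\dots,u_k)$, $k\ge0$, where each $u_i$ is a variable or a ground term. Variables may be repeated, and may occur on one side only. Ground equations are shallow, and so are the last three of the following axioms:
\[
\begin{array}{ll@{\qquad}ll}
\mathrm{A}:&(x+y)+z=x+(y+z), & \mathrm{C}:&x+y=y+x,\\
\mathrm{I}:&x+x=x, & \mathrm{U}:&x+0=x,\ \ 0+x=x.
\end{array}
\]
The theory $\XOR$ consists of A, C, U and $x+x=0$. Its models are the vector spaces over $\mathbb{F}_2$, with arbitrary operations for the other symbols of ${\cal F}$.

\begin{definition}
A set of equations is \emph{admissible} if it is shallow, or is the union of $\XOR$ and a shallow set in which $+$ and $0$ do not occur.
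\end{definition}

\subsection{Term-rewriting systems and tree automata}

A TRS ${\cal R}$ is a finite set of rules, each an arbitrary pair of terms. We write $\Rightarrow_{\cal R}$ for one-step rewriting of ground terms and $\Rightarrow^*_{\cal R}$ for its reflexive and transitive closure. The system ${\cal R}_E$ contains both orientations of each equation of $E$. By Birkhoff's theorem, $\Rightarrow^*_{{\cal R}_E}$ coincides with $=_E$ on ground terms. Up to renaming, ${\cal R}_{\mathrm C}$ is the single rule $x+y\to y+x$.

Tree automata are finite, bottom-up and possibly non-deterministic. Given a binary symbol $f$, we form tuples by $\langle t\rangle=t$ and $\langle t_1,t_2,\dots,t_m\rangle=f(t_1,\langle t_2,\dots,t_m\rangle)$.

\section{Safety via finite countermodels}

\subsection{The verification problem}

Let $g(B)$ be the set of ground instances of the terms in $B$. We consider Problem~2 of \cite{Lis}.

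\begin{problem}\label{prob}\mbox{}
\begin{description}
\item[Given:] A TRS ${\cal R}$ and finite sets of patterns $B_I$ and $B_U$.
\item[Question:] Is every term of $g(B_U)$ unreachable from every term of $g(B_I)$?
\end{description}
\end{problem}

The terms of $g(B_I)$ are \emph{initial} and those of $g(B_U)$ are \emph{unsafe}. An instance $P$ is \emph{safe} if the answer is positive. We rename variables so that $B_I$ and $B_U$ share none. The \emph{size} of $P$ is the maximum, over $s\in B_I$ and $t\in B_U$, of the number of occurrences of function symbols in $s$ and $t$ together.

An \emph{inductive invariant} is a set of ground terms that is closed under rewriting and contains all initial terms and no unsafe term. A successful run of tree automata completion produces an automaton for such a set.

\subsection{Translation and the FCM method}

We use the translation of \cite{Lis}, with reflexivity made explicit. The theory $\Phi_{\cal R}$ says that a binary predicate $R$ is reflexive and transitive, that every function is monotone in each argument with respect to $R$, and that $R(u,v)$ holds universally for each rule $u\to v$. A violation of safety is expressed by
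\[
\psi_P=\exists\bar x\bigvee_{s\in B_I,\ t\in B_U}R(s,t).
\]
A \emph{countermodel} for $P$ is a model of $\Phi_{\cal R}\land\neg\psi_P$. If $w\Rightarrow^*_{\cal R}w'$ then $\Phi_{\cal R}\vdash R(w,w')$, so any countermodel, finite or not, proves safety. FCM is \emph{complete} for ${\cal R}$ if every safe instance of Problem~\ref{prob} with this system has a finite countermodel.

An algebra \emph{separates} $P$ if no value of a pattern in $B_I$ is a value of a pattern in $B_U$.

\begin{proposition}\label{prop:alg}
Let $E$ consist of the rules of ${\cal R}$, read as equations. A model of $E$ that separates $P$ becomes a countermodel when $R$ is interpreted as equality. Conversely, if ${\cal R}={\cal R}_E$, then the algebra of any countermodel has a quotient that satisfies $E$ and separates $P$.
\end{proposition}

\begin{proof}
The first statement is immediate. For the second, $R\cap R^{-1}$ is a congruence by reflexivity, transitivity and monotonicity. The quotient satisfies $E$ because both orientations of each equation are rules. A common value of $s\in B_I$ and $t\in B_U$ in the quotient would make $\psi_P$ true. \qed
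\end{proof}

\subsection{Faithful algebras}

We construct finite algebras in which every short calculation can be reproduced with ground terms.

\begin{definition}
An \emph{entry} of an algebra $A$ is a true equality $b=f^A(a_1,\dots,a_k)$, regarded as the tuple $(f,a_1,\dots,a_k,b)$. We call $b$ its \emph{result}. A map $\sigma:A\to{\cal T}({\cal F})$ \emph{lifts} the entry modulo $E$ if
\[
\sigma(b)=_E f(\sigma(a_1),\dots,\sigma(a_k)).
\]
For $n\ge1$, the algebra $A$ is \emph{$n$-faithful} for $E$ if it satisfies $E$ and any $n$ or fewer entries are lifted modulo $E$ by a single map.
\end{definition}

The map may depend on the entries and need not be injective. If $\sigma$ lifts the entries used to evaluate a term $t$ under $\nu$, then induction on $t$ gives
\begin{equation}\label{eq:lift}
\sigma([t]_\nu)=_E t\theta,\qquad\mbox{where }x\theta=\sigma(\nu(x))\mbox{ for each variable }x.
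\end{equation}

We begin with the empty theory. Existence here also follows from \cite{Hob} by taking a finite product. We need a bound on the size, and get it by the familiar device of truncating and colouring terms (see Section~\ref{sec:related}).

\begin{proposition}\label{prop:free}
For a fixed signature there is an $n$-faithful algebra for $E=\emptyset$ with $2^{2^{O(n)}}$ elements.
\end{proposition}

\begin{proof}
Let $A$ consist of the ordered trees of height at most $2n$ in which each node has at most $r$ children and carries a symbol of ${\cal F}$ and one of $\kappa=r^{2n+2}$ colours. There are fewer than $r^{2n+1}$ possible positions, so $|A|\le(|{\cal F}|\kappa+1)^{r^{2n+1}}$.

Write $a|_j$ for the tree $a$ without its nodes of depth greater than $j$. Let $f^A(a_1,\dots,a_k)$ have the immediate subtrees $a_1|_{2n-1},\dots,a_k|_{2n-1}$. Its root carries $f$ and the least colour that occurs in none of the $a_i$. Such a colour exists, since the $a_i$ have fewer than $\kappa$ nodes in total.

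Take a non-empty set $\Gamma$ of at most $n$ entries. The number of distinct trees $b|_j$, where $b$ ranges over the results in $\Gamma$, lies between $1$ and $n$ and does not decrease with $j$. It is therefore the same for $j$ and $j+1$, for some $j$ with $n\le j<2n$. Among the entries $b=f^A(a_1,\dots,a_k)$ of $\Gamma$, the tree $b|_j$ then determines $b|_{j+1}$, and hence $f$ and $a_1|_j,\dots,a_k|_j$.

For each entry of $\Gamma$ draw arcs from $b|_j$ to all the $a_i|_j$. Suppose this digraph has a cycle. Then it has one, $w_0,w_1,\dots,w_\ell=w_0$, with $1\le\ell\le n\le j$. By induction on $i\le\ell$, the tree $w_i|_{j-i}$ occurs in $w_0$ at depth $i$. So the root colour of $w_0$ occurs again at depth $\ell$. This is impossible, because $w_0$ is a truncation of a result.

We can thus define $\tau(b|_j)=f(\tau(a_1|_j),\dots,\tau(a_k|_j))$ by recursion along the arcs, with $\tau$ equal to a fixed constant on all other trees. The map $\sigma(a)=\tau(a|_j)$ lifts $\Gamma$. \qed
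\end{proof}

With exclusive-or, an element may be a sum of arbitrarily many terms, so we can no longer choose a colour that differs from all colours below it. We replace fresh colours by linear independence.

\begin{proposition}\label{prop:xor}
For a fixed signature containing $+$ and $0$ there is an $n$-faithful algebra for $\XOR$ with $2^{2^{O(n^2\log n)}}$ elements.
\end{proposition}

\begin{proof}
Call an entry \emph{proper} if its symbol is neither $+$ nor $0$. A set without proper entries is lifted by the constant map $0$, so we may assume that there are other symbols, and consider only sets containing a proper entry. Fix a field $K$ of characteristic $2$ with $n<|K|\le2n$.

\smallskip\noindent\emph{Construction.}
We build finite models $A_0,\dots,A_n$ of $\XOR$, starting from the one-element algebra $A_0$. Let $T_j$ be the set of proper entries of $A_j$. Choose a family $H_j$ of functions $\eta=(\eta_0,\dots,\eta_r):T_j\to K^{r+1}$ such that every assignment of values to at most $n$ members of $T_j$ extends to some $\eta\in H_j$.

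To bound the size of this family, put $\omega=|K|^{r+1}$. There are at most $(|T_j|\omega)^n$ non-empty assignments, and a random function extends a given one with probability at least $\omega^{-n}$. By the union bound, we can take
\[
|H_j|\le1+n\,\omega^n\ln(|T_j|\omega).
\]

Let $A_{j+1}=A_j\times K^{H_j}$ as a vector space over $\mathbb{F}_2$. Write $\pi(a)$ for the first component of $a$, and $a[\eta]$ for its coordinate at $\eta$. For $f\notin\{+,0\}$ define $b=f^{A_{j+1}}(a_1,\dots,a_k)$ by
\begin{equation}\label{eq:op}
\pi(b)=f^{A_j}(\pi(a_1),\dots,\pi(a_k)),\qquad
b[\eta]=\eta_0(e)+\sum_{p=1}^k\eta_p(e)\,a_p[\eta],
\end{equation}
where $e\in T_j$ is the entry given by the first equality. Then $\pi$ is a homomorphism. Since $|T_j|\le|{\cal F}||A_j|^r$, we have $1+\log|A_{j+1}|\le(2n)^{O(n)}(1+\log|A_j|)$. Thus $A_n$ has the stated size.

\smallskip\noindent\emph{Claim.}
Let $b_l=f_l^{A_{j+1}}(a_{l1},\dots,a_{lk_l})$, for $l=1,\dots,m$ and $1\le m\le n$, be proper entries whose images $e_1,\dots,e_m\in T_j$ under $\pi$ are distinct. Then some $b_i$ lies outside the $\mathbb{F}_2$-span of the $b_l$ with $l\ne i$ and of all the $a_{lp}$.

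\smallskip
Suppose not. Then for each $i$ there is a relation over $\mathbb{F}_2$
\[
\sum_l\mu^i_l\,b_l=\sum_{l,p}\beta^i_{lp}\,a_{lp},\qquad \mu^i_i=1.
\]
For $\lambda\in K^m$ put $\mu_l=\sum_i\lambda_i\mu^i_l$ and $\beta_{lp}=\sum_i\lambda_i\beta^i_{lp}$. Each $\mu_l$ is a non-zero linear form in $\lambda$, so it vanishes on a fraction $1/|K|$ of $K^m$. As $m<|K|$, we can fix $\lambda$ with all $\mu_l\ne0$. Combining the relations in each coordinate gives
\begin{equation}\label{eq:rel}
\sum_l\mu_l\,b_l[\eta]=\sum_{l,p}\beta_{lp}\,a_{lp}[\eta]\qquad\mbox{for all }\eta\in H_j.
\end{equation}
The $e_l$ are distinct, so some $\eta\in H_j$ satisfies
\[
\eta_p(e_l)=\beta_{lp}/\mu_l\ \ (1\le p\le k_l),\qquad
\eta_0(e_1)=1/\mu_1,\qquad \eta_0(e_l)=0\ \ (l>1).
\]
For this $\eta$, formula (\ref{eq:op}) makes the two sides of (\ref{eq:rel}) differ by $1$. This proves the claim.

\smallskip\noindent\emph{Lifting.}
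Let $\Gamma$ be a set of at most $n$ entries of $A_n$, at least one of them proper. The number of distinct images in $A_j$ of its proper entries lies between $1$ and $n$ and does not decrease with $j$. So it is the same for $j$ and $j+1$, for some $j<n$. The distinct images in $A_{j+1}$ then satisfy the hypothesis of the claim, and so does every non-empty subset of them. Put the entry supplied by the claim last, and repeat with the others. This numbers the entries so that, for every $i$,
\[
b_i\notin\mathrm{span}\bigl(\{b_l\mid l<i\}\cup\{a_{lp}\mid l\le i,\ 1\le p\le k_l\}\bigr).
\]

The algebra $V$ of ground terms modulo $\XOR$ is a vector space. We define a linear map $\tau:A_{j+1}\to V$ on growing subspaces. At step $i$, first extend $\tau$ linearly, in any way, to the $a_{ip}$. Then put
\[
\tau(b_i)=f_i^V(\tau(a_{i1}),\dots,\tau(a_{ik_i})),
\]
which is possible because $b_i$ is outside the current subspace. Finally extend $\tau$ to all of $A_{j+1}$.

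Compose $\tau$ with the projection $A_n\to A_{j+1}$ and choose a term in each class. The resulting map lifts the proper entries of $\Gamma$ by construction, and the other entries by linearity. \qed
\end{proof}

Shallow equations can now be imposed without adding any elements.

\begin{proposition}\label{prop:shallow}
Let $E=E_0\cup E_1$, where $E_1$ is shallow and has no function symbol in common with $E_0$. There are a signature ${\cal F}'\supseteq{\cal F}$ and a number $m$, depending only on ${\cal F}$ and $E$, with the following property. From any $(n+m)$-faithful ${\cal F}'$-algebra for $E_0$ one obtains an $n$-faithful ${\cal F}$-algebra for $E$ that is no larger.
\end{proposition}

\begin{proof}
If $x=_Ey$ for distinct variables, the one-element algebra will do. Assume otherwise.

For each non-constant ground subterm $w=f(w_1,\dots,w_k)$ in $E_1$, add a constant $c_w$ and the equation $c_w=f(c_{w_1},\dots,c_{w_k})$, where $c_u=u$ for a constant $u$. Replace the ground arguments in $E_1$ by these constants. Models of the new theory satisfy $E$, and replacing each $c_w$ by $w$ turns its consequences into consequences of $E$. It therefore suffices to treat the new theory, over the enlarged signature ${\cal F}'$. From now on all arguments in $E_1$ are variables or constants.

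Let ${\cal G}$ be the set of symbols of ${\cal F}'$ that do not occur in $E_0$. Choose a set $C$ of representatives of the constants of ${\cal G}$ modulo $=_E$, and put $m=|C|$. Let $A$ be $(n+m)$-faithful for $E_0$. Distinct members of $C$ have distinct values in $A$, as one sees by lifting their entries.

\smallskip\noindent\emph{Construction.}
Give each $a\in A$ a \emph{name} $\hat a$: the constant $c$ if $a=c^A$ with $c\in C$, and a variable $x_a$ of its own otherwise. Distinct names are not $E$-equal, by our assumption and the choice of $C$.

A \emph{flat term} is a name or a term $f(\hat a_1,\dots,\hat a_k)$ with $f\in{\cal G}$. It has a value in $A$ under the assignment $x_a\mapsto a$. Choose a representative in each $=_E$-class of flat terms, taking the name if the class contains one. Let $\rho(w)\in A$ be the value of the representative of $w$. Thus $\rho(\hat a)=a$, and $E$-equal flat terms have the same image under $\rho$.

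Let $B$ have the same domain as $A$ and the same operations for the symbols outside ${\cal G}$. For $f\in{\cal G}$ put
\[
f^B(a_1,\dots,a_k)=\rho\bigl(f(\hat a_1,\dots,\hat a_k)\bigr).
\]
Clearly $B$ satisfies $E_0$. For a constant $c\in{\cal G}$, the name of $c^B$ is its representative in $C$. Hence the value in $B$ of a side $u$ of an equation of $E_1$, under an assignment $\nu$, is $\rho(u')$. Here $u'$ is obtained by replacing each variable $x$ by the name of $\nu(x)$ and each constant by its representative. The two sides give $E$-equal flat terms, so $B$ satisfies $E_1$.

\smallskip\noindent\emph{Lifting.}
Let $\Gamma$ be a set of at most $n$ entries of $B$. Form a set $\Gamma'$ of entries of $A$, starting with the $m$ entries for $C$ and the entries of $\Gamma$ whose symbols are outside ${\cal G}$. For each remaining entry $b=f^B(a_1,\dots,a_k)$, let $w$ be the representative of $f(\hat a_1,\dots,\hat a_k)$. If $w$ is a name, then $w=\hat b$ and we add nothing. Otherwise $w=h(\hat d_1,\dots,\hat d_\ell)$, and we add the entry $b=h^A(d_1,\dots,d_\ell)$.

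Since $|\Gamma'|\le n+m$, some $\sigma$ lifts $\Gamma'$ modulo $E_0$. Let $\theta$ be the substitution $x_a\mapsto\sigma(a)$. The entries for $C$ ensure that $\hat a\theta=_E\sigma(a)$ for every $a\in A$. In both cases above we get
\[
f(\sigma(a_1),\dots,\sigma(a_k))=_Ef(\hat a_1,\dots,\hat a_k)\theta=_Ew\theta=_E\sigma(b).
\]
So $\sigma$ lifts $\Gamma$ modulo $E$. \qed
\end{proof}

\subsection{Completeness}

\begin{theorem}\label{th:complete}
Fix a signature and an admissible set $E$ of equations. For each $n$ there is a finite $n$-faithful algebra $M_n$ for $E$. It has $2^{2^{O(n)}}$ elements if $E$ is shallow, and $2^{2^{O(n^2\log n)}}$ elements otherwise. It separates every instance of size at most $n$ in which no initial term is $E$-equal to an unsafe term. In particular, FCM is complete for ${\cal R}_E$, with countermodels of these sizes.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:shallow} with $E_0=\emptyset$ or $E_0=\XOR$ to the algebra given by Proposition~\ref{prop:free} or~\ref{prop:xor}. Suppose that $[s]_\nu=[t]_\nu$ in the resulting algebra $M_n$, for some $s\in B_I$ and $t\in B_U$. The two evaluations use at most $n$ entries. Lifting them and applying (\ref{eq:lift}) gives a ground substitution $\theta$ with $s\theta=_Et\theta$, contrary to the hypothesis. The last statement follows from Proposition~\ref{prop:alg}. \qed
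\end{proof}

\begin{note}
A drawback of FCM pointed out in \cite{Lis} is that a countermodel is tied to one safety property. The algebra $M_n$ does not depend on the patterns or on their number. Section~\ref{sec:examples} shows that for commutativity a single property can already require a doubly exponential size.
\end{note}

\subsection{Variations}

The same algebras apply to two kinds of directed rewriting.

\subsubsection{Joinability in confluent systems}

\begin{corollary}
Let ${\cal R}$ be a confluent TRS whose rules form an admissible set $E$ of equations. Suppose that no left-hand side is a variable or has the binary symbol $f$ at its root. Then every safe instance with $B_I=\{f(s,t)\}$ and $B_U=\{f(z,z)\}$ has a finite countermodel.
\end{corollary}

\begin{proof}
Suppose $f(s\theta,t\theta)=_Ef(w,w)$ for some ground $\theta$ and $w$. These terms have a common reduct, reached without steps at the root, so $s\theta=_Ew=_Et\theta$. By confluence $s\theta$ and $t\theta$ have a common reduct, which contradicts safety. Now apply Theorem~\ref{th:complete} and Proposition~\ref{prop:alg}. \qed
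\end{proof}

\subsubsection{Outermost rewriting modulo equations}

Let ${\cal R}$ be any TRS, applied at the root only and modulo $E$. A step leads from $w$ to $w'$ if $w=_Eu\theta$ and $w'=_Ev\theta$ for some rule $u\to v$ and ground substitution $\theta$. Initial and unsafe terms are also taken modulo $E$.

As in \cite{Lis}, the translation now uses a unary predicate. Its axioms are $R(s)$ for $s\in B_I$ and $R(u)\to R(v)$ for each rule, to which we add the equations $E$. The sentence to be falsified is $\exists\bar x\bigvee_{t\in B_U}R(t)$.

\begin{corollary}
Let $E$ be admissible and let the instance be safe in this sense. Suppose that, for some $k$, no sequence of $k$ steps starts at an initial term, or no sequence of $k$ steps ends at an unsafe term. Then the translation has a finite countermodel.
\end{corollary}

\begin{proof}
In $M_n$ draw arcs from $[u]_\nu$ to $[v]_\nu$, for all rules $u\to v$ and assignments $\nu$. Interpret $R$ as the set of elements reachable from values of initial patterns. A path of at most $k$ arcs, together with evaluations of patterns at its ends, uses a number of entries bounded independently of $n$. For large $n$, it therefore lifts by (\ref{eq:lift}) to a sequence of steps of the same length.

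Suppose a path leads from a value of an initial pattern to a value of an unsafe one. If it has at most $k$ arcs, its lift contradicts safety. Otherwise the lift of its first or its last $k$ arcs contradicts the choice of $k$. \qed
\end{proof}

\section{Lower bounds and counterexamples}\label{sec:examples}

We give four examples that limit improvements of Theorem~\ref{th:complete}. The first two concern the size of the countermodels, and the other two concern the hypotheses.

\subsection{Occurs check}

For $d\ge1$ let $O_d$ be the pair of patterns from the introduction:
\[
B_I=\bigl\{f\bigl(x,(\cdots(x+y_1)+\cdots)+y_{2d}\bigr)\bigr\},\qquad B_U=\{f(z,z)\}.
\]
Its size is $2d+2$.

\begin{theorem}\label{th:occurs}
With no rules, $O_d$ has a countermodel with $2d+1$ elements. With the single rule $x+y\to y+x$ it has a finite countermodel, and every countermodel has more than $2^{2^d}$ elements.
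\end{theorem}

\begin{proof}
On the integers modulo $2d+1$, interpret $x+y$ as the successor of $x$, and $f(x,y)$ as the difference $y-x$. The initial pattern always has value $2d$ and the unsafe one has value $0$. This proves the first statement.

With the rule the instance is safe, because the sizes of the two arguments of $f$ are preserved. Theorem~\ref{th:complete} gives a finite countermodel. By Proposition~\ref{prop:alg}, it remains to bound the size of a finite separating algebra $A$ in which $+$ is commutative.

Call $v$ a \emph{successor} of $u$ if $v=(\cdots(u+y_1)+\cdots)+y_d$ for some $y_1,\dots,y_d\in A$. If $u$ and $v$ were successors of each other, the initial pattern would take the value $f^A(u,u)$. So the successor relation is asymmetric and, in particular, irreflexive.

On the other hand, any $2^d$ elements, with repetitions allowed, have a common successor. Place them at the leaves of a complete binary tree of height $d$ and evaluate the tree with $+$. By commutativity, the value at the root is a successor of every leaf.

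We finish with the halving argument used for tournaments by Erd\H{o}s \cite{Erd}. By asymmetry, each non-empty $X\subseteq A$ has an element with fewer than $|X|/2$ successors in $X$. Put $X_0=A$. Choose such an element $u_i\in X_{i-1}$, and let $X_i$ be the set of its successors in $X_{i-1}$. Then $X_i$ is the set of all common successors of $u_1,\dots,u_i$, so it is non-empty for $i\le2^d$. Hence $1\le|X_{2^d}|<|A|/2^{2^d}$. \qed
\end{proof}

\subsection{Comparison of two tables}

The next example also covers exclusive-or, other axiomatizations of reachability, and non-deterministic automata. Let $a$ and $b$ be constants. Put $p_0=a$, $q_0=b$, $e=f(a,a)+f(b,a)$ and, with variables $u_k,v_k,y_k,z_k$,
\begin{align*}
p_k&=f(u_k,p_{k-1})+f(v_k,y_k),\\
q_k&=f(u_k,q_{k-1})+f(v_k,z_k),\\
e_k&=f(u_k,a)+f(v_k,a).
\end{align*}
The instance $P_d$ has the system ${\cal R}_E$ and the patterns
\[
B_I=\{\langle x,x,e,\dots,e\rangle\},\qquad B_U=\{\langle p_d,q_d,e_1,\dots,e_d\rangle\},
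\]
with $d$ copies of $e$. Its size is $20d+4$. Informally, an initial term holds two copies of a table, and an unsafe term holds two tables that differ at the address $u_d\dots u_1$.

\begin{theorem}\label{th:tables}
Let $E$ be $\XOR$, or a combination of {\rm A, C, I, U} that includes {\rm C}. Then $P_d$ is safe, and the following hold.
\begin{enumerate}
\item Every structure that falsifies $\psi_{P_d}$ and satisfies $R(w,w')$ for all ground $w\Rightarrow^*_{{\cal R}_E}w'$ has at least $2^{2^d}$ elements.
\item Every non-deterministic tree automaton that recognizes an inductive invariant for $P_d$ has at least $2^{2^d}$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the finite subsets of $\mathbb N$. Interpret $0$ as the empty set, and $+$ as symmetric difference if $E=\XOR$ and as union otherwise. Let $a$ and $b$ be distinct sets, and let $f$ be an injective map from pairs of sets to singletons. This is a model of $E$.

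Suppose the two patterns take the same value in it. Since $f$ is injective, $p_d=q_d$ and $e_k=e$ for all $k$. The set $e$ has two elements, so $u_k\ne v_k$. The two summands of $p_k$ are therefore distinct singletons, as are those of $q_k$. Also $f(u_k,p_{k-1})\ne f(v_k,z_k)$. So $p_k=q_k$ implies $f(u_k,p_{k-1})=f(u_k,q_{k-1})$, and hence $p_{k-1}=q_{k-1}$. Descending from $k=d$ gives $a=b$, a contradiction. Thus the model separates $P_d$, which proves safety.

Define sets of ground terms by
\[
D_0=\{a,b\},\qquad D_k=\{f(a,w_a)+f(b,w_b)\mid w_a,w_b\in D_{k-1}\}.
\]
Then $|D_d|=2^{2^d}$. For distinct $w,w'\in D_k$, we claim that there is a ground substitution $\theta$ with two properties: $\{u_i\theta,v_i\theta\}=\{a,b\}$ for $1\le i\le k$, and $(p_k\theta,q_k\theta)$ equals $(w,w')$ or $(w',w)$ modulo C.

This is clear for $k=0$. For $k>0$ choose $c\in\{a,b\}$ with $w_c\ne w'_c$, and apply the induction hypothesis to this pair. Send $u_k$ to $c$ and $v_k$ to the other constant $\bar c$. Send $y_k$ and $z_k$ to $w_{\bar c}$ and $w'_{\bar c}$, in the order given by the induction hypothesis. This proves the claim.

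Write $W(w,w')=\langle w,w',e,\dots,e\rangle$. Every $W(w,w)$ is initial. By the claim, for distinct $w,w'\in D_d$ at least one of $W(w,w')$ and $W(w',w)$ rewrites to an unsafe term.

For (1), suppose that distinct $w,w'\in D_d$ have the same value. Then $W(w,w')$ and $W(w',w)$ both have the value of an initial term, so $\psi_{P_d}$ is true. Hence the members of $D_d$ have distinct values.

For (2), fix an accepting run on $W(w,w)$ for each $w\in D_d$, and record the state reached on the first component. If distinct $w$ and $w'$ give the same state, we can exchange the first components together with their runs. Then $W(w,w')$ and $W(w',w)$ are both accepted. By closure under rewriting an unsafe term is accepted too, a contradiction. \qed
\end{proof}

\begin{note}
For commutativity, the second exponential needs repeated variables on both sides. Suppose a safe instance has $B_U=\{t\}$ with $t$ linear. Identify two ground terms if they match the same non-variable subterms of $t$ modulo C. By linearity this is a congruence. The quotient satisfies C, separates the instance and has at most $2^n$ elements. The case of one linear initial pattern is symmetric.
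\end{note}

\subsection{Associativity}

\begin{theorem}\label{th:assoc}
Let $E$ be a set of equations over $+$ and $0$ that implies associativity, and in which the two sides of each equation have the same variables. Then the instance with the system ${\cal R}_E$ and
\[
B_I=\{f(x,(y+h(x))+y')\},\qquad B_U=\{f(z,z)\}
\]
is safe and has no finite countermodel.
\end{theorem}

\begin{proof}
On $\mathbb N$ interpret $+$ as maximum, $0$ as zero, $h$ as successor and $f(x,y)$ as $|x-y|$. Both sides of an equation of $E$ evaluate to the maximum of the same variables, so $E$ holds. The initial pattern has only positive values and the unsafe one has value zero. Hence the instance is safe.

Now let $\{c_1,\dots,c_m\}$ be a finite model of $E$, and put
\[
x=c_1+(c_1+c_2+\cdots+c_m)+c_1.
\]
The element $h(x)$ is one of the summands inside the brackets. By associativity, $x=(y+h(x))+y'$ for some elements $y$ and $y'$. So the model does not separate the instance, and Proposition~\ref{prop:alg} applies. \qed
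\end{proof}

Theorems~\ref{th:complete} and~\ref{th:assoc} give the following classification.

\begin{corollary}
Let $E$ be a combination of the axioms {\rm A, C, I, U}. Then FCM is complete for ${\cal R}_E$ over every signature containing $+$ and $0$ if and only if $E$ does not include {\rm A}.
\end{corollary}

Exclusive-or is associative, but its equation $x+x=0$ erases a variable. Thus FCM is incomplete for the combination of A, C and U, and becomes complete when this one equation is added.

\subsection{Ground rules in one direction}

Let ${\cal R}$ consist of the following rules, in which $a,b,c,d,e,p,q$ are constants:
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l@{\qquad}l}
a\to b, & a\to c, & a\to e, & h(e)\to e, & d\to c,\\
d\to p, & p\to h(p), & p\to b, & q\to h(q), & q\to c.
\end{array}
\]

\begin{theorem}\label{th:ground}
The instance with this ground system and
\[
B_I=\{\langle p,q,u,u,h(u),x,x\rangle\},\qquad B_U=\{\langle y,z,e,y,z,y,z\rangle\}
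\]
is safe and has no finite countermodel.
\end{theorem}

\begin{proof}
The rules do not involve the tuple symbol, so a violation of safety consists of ground terms $u,x,y,z$ with
\[
p\Rightarrow^*y,\quad q\Rightarrow^*z,\quad u\Rightarrow^*e,\quad u\Rightarrow^*y,\quad h(u)\Rightarrow^*z,\quad x\Rightarrow^*y,\quad x\Rightarrow^*z.
\]
All four terms must then consist of some copies of $h$ applied to a constant. The first two conditions show that $y$ ends in $p$ or $b$, and $z$ in $q$ or $c$. The next two force $u=h^m(a)$ and $y=h^m(b)$ for some $m$, and the fifth gives $z=h^{m+1}(c)$.

Since $x$ has reducts ending in $b$ and in $c$, it is $h^i(a)$ or $h^i(d)$. Its only reduct ending in $c$ is $h^i(c)$, so $i=m+1$. But each of its reducts ending in $b$ has at least $i$ copies of $h$. This contradicts $x\Rightarrow^*y$, so the instance is safe.

In a finite model of $\Phi_{\cal R}$ the terms $h^i(d)$ and $h^{m+1}(d)$ have the same value for some $i\le m$. Assign this value to $x$, and assign the values of $h^m(a)$, $h^m(b)$ and $h^{m+1}(c)$ to $u$, $y$ and $z$. The first five pairs of components are related by $R$, since the corresponding rewrite sequences exist. So are the last two, because $h^i(d)\Rightarrow^*h^m(b)$ and $h^{m+1}(d)\Rightarrow h^{m+1}(c)$. Monotonicity and transitivity now make $\psi_P$ true. \qed
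\end{proof}

\subsection{Summary of the bounds}

The table gives the worst-case size of a smallest countermodel for safe instances of size at most $n$. The signature is fixed and contains the symbols of the examples. Equations are used in both directions.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
System & FCM complete & Smallest countermodel\\ \hline
Any fixed shallow equations & yes & at most $2^{2^{O(n)}}$\\ \hline
C, with or without I and U & yes & $2^{2^{\Theta(n)}}$\\ \hline
$\XOR$ & yes & $2^{2^{\Omega(n)}}$ to $2^{2^{O(n^2\log n)}}$\\ \hline
A, with or without C, I and U & no & infinite\\ \hline
Ground rules of Theorem~\ref{th:ground} & no & infinite\\ \hline
\end{tabular}
\end{center}

\section{Discussion and related work}\label{sec:related}

The problem and its translation are taken from \cite{Lis}; our proofs do not use the relative completeness theorem stated there. Finite interpretations were used earlier to show that queries to logic programs have no solution \cite{BVWD}, and later to infer regular invariants of programs over algebraic data types \cite{KMF}. Boichut and H\'eam \cite{BH} showed that a safe TRS need not have a regular inductive invariant. Incompleteness in general is therefore known. The purpose of Theorems~\ref{th:assoc} and~\ref{th:ground} is to show that it occurs just outside the hypotheses of Theorem~\ref{th:complete}.

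The closest earlier results concern the empty set of equations. Braitt, Hobby and Silberger \cite{BHS} separated many pairs of terms in finite algebras, using affine operations over $\mathbb{F}_2$. Hobby \cite{Hob} proved that any two non-unifiable terms can be separated in a finite algebra. Bova and Mogavero \cite{BM} constructed finite structures in which given terms can be equal only if they are unifiable, and applied them to finite satisfiability. Theorem~\ref{th:complete} extends Hobby's theorem to unification modulo any admissible theory. Unification has long been known to be decidable for shallow theories \cite{CHJ} and for exclusive-or with free symbols \cite{GNW}. Decidability does not supply finite countermodels, as associativity shows. We know of no earlier proof that they exist for these theories, or of the doubly exponential bounds on their size.

Several ingredients of the proofs are borrowed. Truncating terms and colouring them to exclude short cycles is a standard technique for finite controllability; see Rosati \cite{Ros} and B\'ar\'any, Gottlob and Otto \cite{BGO}. The operations in Proposition~\ref{prop:xor} are piecewise versions of the affine operations of \cite{BHS}. The ordering of entries there plays the role of the linear constant restrictions of Baader and Schulz \cite{BS}. The tower of extensions, controlled by the number of distinct arguments, resembles Ruzsa's construction \cite{Ruz} of sets with all differences and few sums, which goes back to a theorem of Haight \cite{Hai}. Anbalagan et al.\ \cite{AHL} used Haight's theorem to obtain digraphs without short cycles in which every small set of vertices has a common in-neighbour, and digraphs of a similar kind underlie Theorem~\ref{th:occurs}. The last step of Theorem~\ref{th:tables} is the usual fooling-set argument for equality.

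Two quantitative questions are left open. For exclusive-or, the top exponent lies between $\Omega(n)$ and $O(n^2\log n)$. For shallow theories, the bound $2^{2^{O(n)}}$ is optimal for the class as a whole, but we have not determined which individual theories attain it.

\begin{thebibliography}{99}

\bibitem{AHL} Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, H.~Wu. Large supports are required for well-supported Nash equilibria. arXiv:1504.03602, 2015.

\bibitem{BS} F.~Baader, K.~U. Schulz. Unification in the union of disjoint equational theories: combining decision procedures. \emph{Journal of Symbolic Computation} 21, 1996.

\bibitem{BGO} V.~B\'ar\'any, G.~Gottlob, M.~Otto. Querying the guarded fragment. \emph{Logical Methods in Computer Science} 10(2), 2014.

\bibitem{BH} Y.~Boichut, P.-C. H\'eam. A theoretical limit for safety verification techniques with regular fix-point computations. \emph{Information Processing Letters} 108, 2008.

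\bibitem{BM} S.~Bova, F.~Mogavero. Herbrand property, finite quasi-Herbrand models, and a Chandra--Merlin theorem for quantified conjunctive queries. In \emph{LICS}, 2017.

\bibitem{BHS} M.~Braitt, D.~Hobby, D.~Silberger. Antiassociative groupoids. arXiv:1410.7501, 2014.

\bibitem{BVWD} M.~Bruynooghe, H.~Vandecasteele, D.~A. de~Waal, M.~Denecker. Detecting unsolvable queries for definite logic programs. arXiv:cs/0003067, 2000.

\bibitem{CHJ} H.~Comon, M.~Haberstrau, J.-P. Jouannaud. Syntacticness, cycle-syntacticness, and shallow theories. \emph{Information and Computation} 111, 1994.

\bibitem{Erd} P.~Erd\H{o}s. On a problem in graph theory. \emph{Mathematical Gazette} 47, 1963.

\bibitem{GNW} Q.~Guo, P.~Narendran, D.~A. Wolfram. Complexity of nilpotent unification and matching problems. \emph{Information and Computation} 162, 2000.

\bibitem{Hai} J.~A. Haight. Difference covers which have small $k$-sums for any $k$. \emph{Mathematika} 20, 1973.

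\bibitem{Hob} D.~Hobby. Term inequalities in finite algebras. arXiv:1601.04911, 2016.

\bibitem{KMF} Y.~Kostyukov, D.~Mordvinov, G.~Fedyukovich. Beyond the elementary representations of program invariants over algebraic data types. In \emph{PLDI}, 2021. arXiv:2104.04463.

\bibitem{Lis} A.~Lisitsa. First-order finite satisfiability vs tree automata in safety verification. arXiv preprint, July 2011.

\bibitem{Ros} R.~Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. \emph{Journal of Computer and System Sciences} 77, 2011.

\bibitem{Ruz} I.~Z. Ruzsa. More differences than multiple sums. arXiv preprint, 2016.

\end{thebibliography}
\end{document}
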